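# The positive asymptote and the complexity of large-update interior-point algorithms for symmetric optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Takács and Darvay introduced a search direction for symmetric optimization whose kernel function has a vertical asymptote at a positive point. We ask whether such an asymptote has any algorithmic value, and show that it changes the order of the complexity. We consider kernel functions $\psi$ for which $\psi'(t)/t$ is increasing and bounded above, and large-update methods that stay in a fixed wide neighbourhood. If the asymptote can be moved inside the neighbourhood, a simple clipping of the target gives $O(\sqrt r\log(1/\epsilon))$ iterations from a central starting point, where $r$ is the rank of the cone. If it stays at a positive distance from the neighbourhood, as it does for every usual kernel function in this class, then all choices of targets and step sizes need $\Omega(r\log(1/\epsilon))$ iterations in the worst case. For the Takács–Darvay direction we also obtain the bound $O(r^{7/12}\log(1/\epsilon))$ when the target is kept fixed during the inner iterations. Here $\epsilon$ is the relative duality gap.

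**KEYWORDS** Symmetric optimization; large-update methods; positive-asymptotic kernel function; wide neighbourhood; lower bounds

## 1. Introduction

Symmetric optimization (SO) contains linear, second-order cone and semidefinite optimization. Primal–dual interior-point methods (IPMs) for SO were developed by Nesterov and Todd [1], Faybusovich [2] and Schmieta and Alizadeh [3]. On a cone of rank $r$, small-update IPMs reduce the duality gap by a factor $\epsilon$ in $O(\sqrt r\log(1/\epsilon))$ iterations. Large-update IPMs aim at a constant fraction of the current gap. With the classical direction, their standard bound has $r$ in place of $\sqrt r$.

Other directions can be derived from kernel functions (Peng et al. [4], Bai et al. [5], Vieira [6]) or from algebraic transformations of the centring equation (Darvay [7], Darvay et al. [8]). Takács and Darvay [9] applied the square function to the equation $v^2=v$ and obtained

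$$p_v=(v-v^3)\circ(2v^2-e)^{-1}=-\psi'(v),\qquad \psi(t)=\frac{t^2-1}{4}-\frac{\log(2t^2-1)}{8}.\tag{1}$$

This kernel function is *positive-asymptotic*: it has a vertical asymptote at $t=1/\sqrt2$. They proved the small-update bound, and the asymptote enters their analysis as a restriction on the iterates.

For large updates, the best bound we know for a kernel direction has the factor $\sqrt r\log r$, and it uses a kernel function that depends on $r$ [4–6]. Peng and Terlaky [10] and Salahi and Terlaky [11] chose the target anew in each iteration, and the latter reached the same factor. Ai and Zhang [12] obtained $\sqrt r$ by splitting the right-hand side into positive and negative parts and weighting them differently. Their approach was extended by Li and Terlaky [13] and combined with algebraic transformations by Darvay and Takács [14] and by E.-Nagy and Varga [15]. Todd and Ye [16] proved lower bounds of order $r^{1/3}$ for long-step methods in linear optimization.

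In this paper we ask what the positive asymptote is good for. A usual kernel function pushes an eigenvalue strongly only when it is close to zero. A positive asymptote lies in the interior of the cone, and its position is controlled by the target $\mu$. It can therefore be placed just below the smallest eigenvalue.

Let $\omega_1$ and $\bar\omega$ be the smallest and the average complementarity eigenvalue, and let the asymptote be at $t=\kappa$, with $\kappa=0$ for a usual kernel function. We assume that $\psi'(t)/t$ is increasing and bounded above. We study methods with targets $\mu\le(1-\theta)\bar\omega$ whose iterates satisfy $\omega_1\ge\tau\bar\omega$, where $0<\tau<1-\theta<1$. The constants may depend on $\psi$, $\theta$ and $\tau$, and the runs start on the central path.

- If $\tau<\kappa^2(1-\theta)$, then $O(\sqrt r\log(1/\epsilon))$ iterations suffice. The direction is not split, and the kernel function does not depend on $r$.
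- If $\tau>\kappa^2(1-\theta)$, in particular if $\kappa=0$, then the best worst-case bound is $\Theta(r\log(1/\epsilon))$.
- For (1), the target $\mu=\min\{(1-\theta)\bar\omega,(2-\eta)\omega_1\}$ with $0<\eta\le1/2$ and $\tau=(1-\theta)/4$ gives $O((\sqrt r+\eta r)\log(1/\epsilon))$ iterations. This is tight when $\eta$ exceeds a constant multiple of $1/\sqrt r$.

We also treat the standard scheme with inner and outer iterations, where the asymptote cannot be moved freely. There (1) gives the factor $r^{7/12}$, which we do not claim to be tight.

Several ideas come from earlier work. Tying the target to the smallest complementarity product was used as a safeguard in the implementation of Darvay et al. [17]. Our potential function is of Tanabe–Todd–Ye type [18], with the pole shifted as in (1); a barrier of this shifted form is studied by E.-Nagy et al. [19]. Moving a pole towards an extreme eigenvalue recalls Batson et al. [20], and the imbalance it creates plays the role of the weights in [12]. The lower bound uses repeated constraints, as in Deza et al. [21].

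Sections 2 and 3 collect the preliminaries, and Section 4 describes the directions. The algorithm is given in Section 5 and analysed in Section 6. Section 7 contains the lower bound, Section 8 deals with fixed targets, and Section 9 concludes.

## 2. Euclidean Jordan algebras and symmetric cones

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$ with identity $e$ and cone of squares $K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|$. The multiplication operator is $L(x)$ and the quadratic representation is $P(x)$. Eigenvalues $\lambda_i(x)$ are listed in increasing order. For a real number $t$ we write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The general theory can be found in Faraut and Korányi [22].

We need two known facts.

**(F1)** If $x\preceq_K z$, then $\lambda_i(x)\le\lambda_i(z)$ for all $i$ [23].

**(F2)** For $x,s\in\operatorname{int}K$, let $\omega_1\le\dots\le\omega_r$ be the eigenvalues of $P(x^{1/2})s$. Their sum is $\langle x,s\rangle$ and their product is $\det x\det s$. They do not change when $(x,s)$ is replaced by $(P(u)^{-1}x,P(u)s)$ with $u\in\operatorname{int}K$. There is a unique $w\in\operatorname{int}K$ with $P(w)s=x$, and

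$$\hat v:=P(w)^{-1/2}x=P(w)^{1/2}s=\sum_i\sqrt{\omega_i}\,c_i$$

for a Jordan frame $\{c_i\}$ [2,3,6].

The next lemma is a known majorization relation (see Gowda [24]). We include its short proof.

**Lemma 2.1:** *If $x,s\in\operatorname{int}K$, then $\omega=M\lambda(x\circ s)$ for a doubly stochastic matrix $M$.*

**Proof:** Since $P(\exp z)=\exp(2L(z))$, we have

$$T:=P(x^{1/2})L(x)^{-1}=2\int_0^\infty P(x^{1/2})P(\exp(-tx))\,dt .$$

Thus $T$ is self-adjoint, $T(K)\subseteq K$, $Te=e$ and $T(x\circ s)=P(x^{1/2})s$. Let $\{c_i'\}$ and $\{c_j''\}$ be Jordan frames of $P(x^{1/2})s$ and of $x\circ s$. Then $M_{ij}=\langle c_i',Tc_j''\rangle$ has the required properties. □

## 3. The SO problem

We consider the pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\},$$

where $A$ has full row rank. We assume that a strictly feasible pair $(x,s)$ exists. For such a pair put $\bar\omega=\langle x,s\rangle/r$. The pair is on the central path exactly when $\omega_1=\bar\omega$. For $0<\tau<1$, the wide neighbourhood is

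$$\mathcal N(\tau)=\{(x,s)\text{ strictly feasible}:\ \omega_1\ge\tau\bar\omega\}.$$

## 4. Search directions and large-update sequences

We describe a kernel function through the relative rate at which it changes an eigenvalue.

**Definition 1:** Let $0\le\kappa<1$. A continuously differentiable function $\psi$ on $(\kappa,\infty)$ is *admissible* if its *rate*

$$\gamma(u)=\psi'(\sqrt u)/\sqrt u,\qquad u>\kappa^2,$$

is strictly increasing, $\gamma(1)=0$ and $\gamma_\infty:=\sup\gamma<\infty$. If $\kappa>0$, we also require $\gamma(u)\to-\infty$ as $u\downarrow\kappa^2$.

The following directions come from admissible functions.

| Direction | $\gamma(u)$ | $\kappa^2$ |
|---|---|---|
| classical | $1-1/u$ | $0$ |
| self-regular [4], $q>1$ | $1-u^{-(q+1)/2}$ | $0$ |
| Darvay [7] | $2(1-1/\sqrt u)$ | $0$ |
| Darvay et al. [8] | $2(\sqrt u-1)/(2\sqrt u-1)$ | $1/4$ |
| Takács and Darvay (1) | $(u-1)/(2u-1)$ | $1/2$ |

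Let $\mu>0$ be a target with $\omega_1/\mu>\kappa^2$. Put $u_i=\omega_i/\mu$ and $\gamma_i=\gamma(u_i)$. With $d_x=P(w)^{-1/2}\Delta x$ and $d_s=P(w)^{1/2}\Delta s$, the search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=p:=-\sum_i\gamma_i\sqrt{\omega_i}\,c_i .\tag{2}$$

After division by $\sqrt\mu$, the right-hand side is the familiar $-\psi'(v)$, where $v=\hat v/\sqrt\mu$.

**Definition 2:** Let $\theta,\tau\in(0,1)$. A *$(\theta,\tau)$-sequence* is a sequence in $\mathcal N(\tau)$ in which each point arises from the previous one by a step of positive size along (2), for some target $\mu\le(1-\theta)\bar\omega$. Its *pull* is the supremum of $-\gamma_1$ over all steps.

The targets and step sizes may be chosen by any rule. The next lemma estimates one step. The superscript $+$ on an eigenvalue or a function of the iterate refers to $(x+\alpha\Delta x,s+\alpha\Delta s)$.

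**Lemma 4.1:** *Let $\alpha>0$, and put*

$$\tilde\omega_i=\omega_i(1-\alpha\gamma_i),\qquad \ell=\frac{\alpha^2\|p\|^2}{4},\qquad m=\min_i\tilde\omega_i-\ell .$$

*If $m>0$, the new pair is strictly feasible. Whenever it is strictly feasible, we have $\sum_i\omega_i^+=\sum_i\tilde\omega_i$ and $\omega_1^+\ge m$. Moreover,*

$$\sum_i f(\omega_i^+)\le\sum_i f(\tilde\omega_i)+L\ell\tag{3}$$

*for every $f$ that is convex, nonincreasing and $L$-Lipschitz on $[m,\infty)$.*

**Proof:** Let $q=d_x-d_s$. Since $\langle d_x,d_s\rangle=0$, we have $\|q\|=\|p\|$. Furthermore,

$$Z:=(\hat v+\alpha d_x)\circ(\hat v+\alpha d_s)=\sum_i\tilde\omega_ic_i+\frac{\alpha^2}{4}(p^2-q^2).\tag{4}$$

Put $Y=\sum_i\tilde\omega_ic_i$ and $E=\alpha^2q^2/4$. Then $E\in K$ and $\operatorname{tr}E=\ell$. By (F1),

$$\lambda_i(Z)\ge\lambda_i(Y-E)=\lambda_i(Y)-e_i,\qquad e_i\ge0,\quad \sum_ie_i=\ell.\tag{5}$$

Hence $\lambda_1(Z)\ge m$.

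The number $m$ is concave in $\alpha$ and positive at $\alpha=0$. So if $m>0$, then $Z\in\operatorname{int}K$ along the whole step. Neither factor in (4) can then reach the boundary of $K$, because an idempotent annihilated by one factor would be orthogonal to $Z$. This proves strict feasibility.

By (F2) and Lemma 2.1, $\omega^+=M\lambda(Z)$ with $M$ doubly stochastic. The remaining claims follow from (4), (5) and Jensen's inequality. □

## 5. The large-update algorithm

The algorithm uses the usual large-update target and lowers it only when the asymptote would come too close to $\omega_1$:

$$\mu=\min\{(1-\theta)\bar\omega,\ \omega_1/\sigma\},\qquad \kappa^2<\sigma<1.\tag{6}$$

Its pull is at most $\Lambda:=-\gamma(\sigma)>0$. We assume that, for some $\beta\in(0,1)$,

$$\sigma\le1-\beta,\qquad \tau\le(1-\beta)(1-\theta)\sigma.\tag{7}$$

For a pair with $\omega_1>\tau\bar\omega$, put $\pi_i=\omega_i/\bar\omega$, $D_i=\pi_i-\tau$ and $\rho=\theta^2/8$. We measure progress by

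$$F=\rho\sqrt r\log\bar\omega+B,\qquad B=-\sum_i\log\frac{D_i}{1-\tau}.$$

The $D_i$ have mean $1-\tau$. Hence $B\ge0$, with equality on the central path. We set $F=+\infty$ at all other pairs.

To define a default step size, let

$$\bar\gamma=\frac1r\sum_i\pi_i\gamma_i,\qquad \zeta_i=\frac{\pi_i\gamma_i-\tau\bar\gamma}{D_i},$$

$$G=(r+\rho\sqrt r)\bar\gamma-\sum_i\zeta_i,\qquad Q=\sum_i\zeta_i^2+\frac1{D_1}\sum_i\pi_i\gamma_i^2,$$

and

$$\tilde\alpha=\min\Big\{\frac{G}{2Q},\ \frac1{2\sqrt Q}\Big\}.$$

> **Input:** $\epsilon>0$; parameters $\theta,\tau,\sigma$ satisfying (7); a strictly feasible pair with $\omega_1>\tau\bar\omega$.
>
> **while** $\langle x,s\rangle>\epsilon$ **do**
> &emsp; compute $\mu$ from (6) and solve (2);
> &emsp; choose $\alpha>0$ for which $F$ is no larger than for $\tilde\alpha$;
> &emsp; $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$;
> **end**

**Figure 1.** Large-update algorithm with a clipped target.

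From now on $\epsilon$ is the absolute accuracy. Neither the target nor the duality gap has to decrease in every iteration.

## 6. Analysis of the algorithm

In this section $C$ denotes positive constants that depend only on $\psi,\theta,\tau,\beta$. We put

$$\Sigma=\sum_i\frac{\pi_i\gamma_i^-}{D_i},\qquad N=\sqrt r+\Sigma,\qquad \chi=1+\frac{\sqrt r}{\Lambda},\qquad \gamma_*=\gamma\Big(\frac{1-\theta/2}{1-\theta}\Big)>0 .$$

If $\gamma_i<0$, then $\omega_i<\mu$, so $D_i<\pi_i<1-\theta$. In particular,

$$\sum_i\pi_i\gamma_i^-\le\Sigma.\tag{8}$$

The first lemma bounds the change of the potential function.

**Lemma 6.1:** *If $0<\alpha\le1/(2\sqrt Q)$, then the new pair is strictly feasible, $\omega_1^+>\tau\bar\omega^+$, and*

$$F^+-F\le-\alpha G+\alpha^2Q .$$

**Proof:** By homogeneity we may take $\bar\omega=1$. Then $\|p\|^2=\sum_i\pi_i\gamma_i^2$, the mean of the $\tilde\omega_i$ is $\bar\omega^+=1-\alpha\bar\gamma$, and

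$$\tilde\omega_i-\tau\bar\omega^+=D_i(1-\alpha\zeta_i).$$

The bound on $\alpha$ gives $\alpha|\zeta_i|\le1/2$ and $\ell\le D_1/16$. Summing the last identity shows that $\bar\omega^+>0$. Hence $m\ge\tau\bar\omega^++D_1/4>0$, and Lemma 4.1 gives the first two claims.

Apply (3) to $f(t)=-\log(t-\tau\bar\omega^+)$ with $L=4/D_1$. This yields

$$F^+-F\le(r+\rho\sqrt r)\log(1-\alpha\bar\gamma)-\sum_i\log(1-\alpha\zeta_i)+\frac{\alpha^2\|p\|^2}{D_1}.$$

It remains to use $\log(1-t)\le-t$ in the first term, and $-\log(1-t)\le t+t^2$ for $|t|\le1/2$ in the second. □

The next lemma shows that the direction reduces $F$ quickly.

**Lemma 6.2:** *We have $G\ge N/C$.*

**Proof:** Since $\sum_j\pi_j=r$,

$$r\bar\gamma-\sum_i\zeta_i=\sum_i\frac{\pi_i(\bar\gamma-\gamma_i)}{D_i}=\frac1r\sum_{i<j}\pi_i\pi_j(\gamma_j-\gamma_i)\Big(\frac1{D_i}-\frac1{D_j}\Big).\tag{9}$$

All terms of the last sum are nonnegative.

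Let $J=\{j:\pi_j\ge1-\theta/2\}$. Then $\sum_{j\in J}\pi_j\ge r\theta/2$, and $\gamma_j\ge\gamma_*$ for $j\in J$. If $\gamma_i<0$ and $j\in J$, then

$$\frac{D_i}{D_j}\le\frac{\pi_i}{\pi_j}\le\frac{1-\theta}{1-\theta/2}\le1-\frac\theta2 .$$

Keeping only these pairs, we see that (9) is at least $\theta^2\Sigma/4$. By (8), we also have $r\bar\gamma\ge r\theta\gamma_*/2-\Sigma$. Therefore

$$G\ge\frac{\rho\theta\gamma_*}{2}\sqrt r+\frac{\theta^2}{8}\Sigma,$$

which proves the lemma. □

The following estimate is where the position of the asymptote matters.

**Lemma 6.3:** *We have $Q\le C\chi N^2$.*

**Proof:** There are two cases in (6).

*(a)* If $\mu=(1-\theta)\bar\omega$, then $\pi_1\ge\sigma(1-\theta)$. By (7), $D_i\ge\beta\pi_i$ for all $i$.

*(b)* Otherwise $u_1=\sigma$ and $\gamma_1=-\Lambda$. If $u_i\ge1-\beta/2$, then $\pi_1/\pi_i\le1-\beta/2$, and so $D_i\ge\beta\pi_i/2$.

In both cases, each index satisfies $\pi_i/D_i\le2/\beta$ or $\gamma_i^-\ge|\gamma(1-\beta/2)|$. Consequently,

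$$\Big(\sum_i\frac{\pi_i^2}{D_i^2}\Big)^{1/2}\le\frac{2\sqrt r}{\beta}+\frac{\Sigma}{|\gamma(1-\beta/2)|}\le CN.\tag{10}$$

The sequences $\gamma_i^-$ and $1/D_i$ are both nonincreasing, and $\tau<\pi_i$. Chebyshev's sum inequality gives

$$\frac\tau r\sum_i\gamma_i^-\sum_j\frac1{D_j}\le\tau\sum_i\frac{\gamma_i^-}{D_i}\le\Sigma.\tag{11}$$

Now $|\gamma_i|\le\gamma_\infty+\gamma_i^-$ and $|\bar\gamma|\le\gamma_\infty+\frac1r\sum_i\gamma_i^-$. From (10) and (11) we obtain

$$\Big(\sum_i\zeta_i^2\Big)^{1/2}\le2\Sigma+2\gamma_\infty\Big(\sum_i\frac{\pi_i^2}{D_i^2}\Big)^{1/2}\le CN .$$

For the second part of $Q$, we use (8) and $\gamma_1^-/D_1\le\Sigma/\tau$:

$$\frac1{D_1}\sum_i\pi_i\gamma_i^2\le\frac{\gamma_\infty^2r}{D_1}+\frac{\gamma_1^-}{D_1}\Sigma\le\frac{\gamma_\infty^2r}{D_1}+\frac{\Sigma^2}{\tau}.$$

In case (a), $r/D_1\le r/(\beta\tau)\le CN^2$. In case (b), $1/D_1\le\Sigma/(\tau\Lambda)$, so

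$$\frac r{D_1}\le\frac{r\Sigma}{\tau\Lambda}\le\frac{\sqrt r}{\tau\Lambda}N^2 .$$

This proves the lemma. □

We can now bound the number of iterations.

**Theorem 6.4:** *Let $\psi$ be admissible and assume (7). Let $\epsilon<\langle x^0,s^0\rangle$, and let $B^0$ be the initial value of $B$. The algorithm in Figure 1 generates a $(\theta,\tau)$-sequence and stops after at most*

$$1+C\Big(1+\frac{\sqrt r}{\Lambda}\Big)\Big(\sqrt r\log\frac{\langle x^0,s^0\rangle}{\epsilon}+B^0\Big)$$

*iterations. The constant $C$ depends only on $\psi,\theta,\tau,\beta$.*

**Proof:** By Lemmas 6.1–6.3, each iteration reduces $F$ by at least

$$\frac{\tilde\alpha G}{2}=\frac14\min\Big\{\frac{G^2}{Q},\frac{G}{\sqrt Q}\Big\}\ge\frac1{C\chi}.$$

As long as $\langle x,s\rangle>\epsilon$, we have $F>\rho\sqrt r\log(\epsilon/r)$. The bound follows. □

**Corollary 6.5:** *Use the direction (1) with $\tau=(1-\theta)/4$ and*

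$$\mu=\min\{(1-\theta)\bar\omega,\ (2-\eta)\omega_1\},\qquad 0<\eta\le\tfrac12 .$$

*From a central point, the algorithm needs*

$$O\Big((\sqrt r+\eta r)\log\frac{\langle x^0,s^0\rangle}{\epsilon}\Big)$$

*iterations for $\epsilon\le\langle x^0,s^0\rangle/2$, with a constant depending only on $\theta$. For $\eta=1/(1+\sqrt r)$ the leading factor is $O(\sqrt r)$.*

**Proof:** Here $\sigma=1/(2-\eta)$ and $\Lambda=(1-\eta)/\eta$, and (7) holds with $\beta=1/3$. □

## 7. A matching lower bound

Let $r=n+2$, and let $K$ be the product of the cone of $2\times2$ positive semidefinite matrices and $\mathbb R^n_+$. Consider

$$\min\{X_{22}:\ X_{11}=1,\ x_1=\dots=x_n=X_{12},\ (X,x)\in K\}.\tag{12}$$

A dual slack $(S,s)$ is characterized by $S_{22}=1$ and $\sum_is_i=-2S_{12}$. The strictly feasible pairs with equal $s_i$ are

$$X=\begin{pmatrix}1&\xi\\ \xi&\xi^2+\delta_X^2\end{pmatrix},\quad S=\begin{pmatrix}\xi'^2+\delta_S^2&-\xi'\\ -\xi'&1\end{pmatrix},\quad x_i=\xi,\quad s_i=\frac{2\xi'}{n},$$

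where $\xi,\xi',\delta_X,\delta_S>0$. By symmetry, the direction (2) keeps the $s_i$ equal.

Let $\nu_1\le\nu_2$ be the eigenvalues of $XS$, and let $\nu_0=x_is_i$. Then

$$\nu_0=\frac{2\xi\xi'}{n},\qquad \nu_1\nu_2=\delta_X^2\delta_S^2,\qquad T:=\nu_1+\nu_2=\delta_X^2+\delta_S^2+(\xi-\xi')^2.\tag{13}$$

We start at $\xi=\xi'=\sqrt{n/2}$, $\delta_X=\delta_S=1$. This is a central point with duality gap $r$.

In this section $\gamma_j=\gamma(\nu_j/\mu)$ for $j=0,1,2$. The symbols $p$ and $q$ denote the matrix blocks of $d_x+d_s$ and $d_x-d_s$. The eigenvalues of $p$ are $p_j=-\gamma_j\sqrt{\nu_j}$ for $j=1,2$.

The first lemma ties the primal and dual movements together.

**Lemma 7.1:** *Put $a=\Delta\xi/\delta_X$ and $a'=\Delta\xi'/\delta_S$. Then*

$$\|q\|^2=\|p\|^2+8\Delta\xi\Delta\xi',\qquad (\operatorname{tr}q)^2+4\delta_X\delta_S(a-a')^2=(p_1-p_2)^2 .$$

**Proof:** Since $\Delta X_{11}=\Delta S_{22}=0$, we have $\langle\Delta X,\Delta S\rangle=-2\Delta\xi\Delta\xi'$. This gives the first identity.

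The scaling matrix has determinant $\delta_X/\delta_S$. Hence the scaled blocks of $\Delta X$ and $\Delta S$ have determinants $-\delta_X\delta_Sa^2$ and $-\delta_X\delta_Sa'^2$. The determinant of a $2\times2$ matrix is a quadratic form, so

$$\det p+\det q=-2\delta_X\delta_S(a^2+a'^2).$$

Substituting this and the first identity into $(\operatorname{tr}q)^2=\|q\|^2+2\det q$ gives the second identity. □

Below, $C$ denotes constants that depend only on $\psi,\theta,\tau$.

**Lemma 7.2:** *There is a constant $C_0=C_0(\psi,\theta,\tau)$ with the following property. Let $1\le\Lambda\le\sqrt r/C_0$. Consider a step of a $(\theta,\tau)$-sequence with pull at most $\Lambda$, taken from a point of the above form with $\nu_2\le2\nu_0$. Then $\nu_2^+\le2\nu_0^+$, $\alpha\gamma_\infty\le1/4$, and*

$$\frac{T^+}{\nu_0^+}\le\frac T{\nu_0}+C\Lambda\alpha-\frac{n\alpha^2}{C}.\tag{14}$$

**Proof:** We take $C_0$ sufficiently large, which also makes $n$ large. The constants $C$ do not depend on $C_0$. All relations are homogeneous, so we normalize $\nu_0=1$.

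Then $T\le4$ and $1/2\le\bar\omega\le(n+4)/(n+2)$. From (13),

$$\delta_X,\delta_S\le2,\qquad \xi,\xi'\ge\frac{\sqrt n}2,\qquad \delta_X\delta_S\ge\nu_1\ge\frac\tau2 .$$

The condition $\mu\le(1-\theta)\bar\omega$ gives $\gamma_0\ge\gamma_*$. We also have $|p_1|,|p_2|\le C\Lambda$.

The scalar blocks of (2) say that $\Delta\xi/\xi+\Delta\xi'/\xi'=-\gamma_0$. Therefore

$$\max\{|a|,|a'|\}\ge\gamma_*\sqrt n/8 .$$

On the other hand, Lemma 7.1 gives $|a-a'|\le C\Lambda\le\gamma_*\sqrt n/16$. So $a$ and $a'$ have the same sign, and

$$\Delta\xi\Delta\xi'=\delta_X\delta_Saa'\ge\vartheta n,\qquad \vartheta:=\tau\gamma_*^2/256 .$$

It follows that

$$\nu_0^+=1-\alpha\gamma_0+\frac{2\alpha^2}{n}\Delta\xi\Delta\xi'\ge1-\alpha\gamma_0,\tag{15}$$

$$0<T^+=T-\alpha(\gamma_1\nu_1+\gamma_2\nu_2)-2\alpha^2\Delta\xi\Delta\xi'\le T+4\Lambda\alpha-2\vartheta n\alpha^2.\tag{16}$$

By (16), $\alpha\le C/\sqrt n$. Hence $\alpha\Lambda\le1/2$ and $\alpha\gamma_\infty\le1/4$. In particular, $T^+\le6$ and $1/\nu_0^+\le1+2\alpha\gamma_\infty$. Together with (16), this gives (14).

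It remains to bound $\nu_2^+$. By Lemma 7.1, $\|q\|^2\ge8\vartheta n$ and $|\operatorname{tr}q|\le C\Lambda$. Both eigenvalues of $q$ therefore have absolute value at least $2\sqrt{\vartheta n}-C\Lambda$, which exceeds $|p_1|$ and $|p_2|$. Thus $p^2-q^2$ is negative semidefinite. Applying (4) and Lemma 2.1 to the matrix block, we get

$$\nu_2^+\le\max_{j=1,2}\nu_j(1-\alpha\gamma_j).$$

If $\nu_j\ge1$, then $\gamma_j\ge\gamma_0$, and the $j$th term is at most $2(1-\alpha\gamma_0)$. If $\nu_j<1$, it is at most $3/2\le2(1-\alpha\gamma_0)$. Now (15) gives $\nu_2^+\le2\nu_0^+$. □

Summing (14) yields the lower bound.

**Theorem 7.3:** *Let $\psi$ be admissible, $1\le\Lambda\le\sqrt r/C_0$ and $0<\epsilon\le r/2$. On problem (12), every $(\theta,\tau)$-sequence that starts at the given central point and has pull at most $\Lambda$ needs at least*

$$\frac{r}{C\Lambda}\log\frac r\epsilon$$

*steps to reach a duality gap of at most $\epsilon$.*

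**Proof:** By induction, Lemma 7.2 applies to every step. Suppose that steps $\alpha_1,\dots,\alpha_k$ suffice, and let $t=\sum_j\alpha_j$.

Step $j$ multiplies the gap by at least $1-\alpha_j\gamma_\infty\ge\exp(-2\alpha_j\gamma_\infty)$. Hence

$$t\ge\frac{\log(r/\epsilon)}{2\gamma_\infty}\ge\frac1C .$$

The ratio $T/\nu_0$ starts at $2$ and stays positive. Summing (14) therefore gives $n\sum_j\alpha_j^2\le C(1+\Lambda t)\le C\Lambda t$. By the Cauchy–Schwarz inequality,

$$k\ge\frac{t^2}{\sum_j\alpha_j^2}\ge\frac{nt}{C\Lambda},$$

which proves the theorem. □

In particular, Corollary 6.5 is tight when $\eta$ exceeds a sufficiently large constant multiple of $1/\sqrt r$. The two theorems also answer the question of the introduction.

**Corollary 7.4:** *Fix an admissible $\psi$ and $0<\tau<1-\theta<1$. Consider $(\theta,\tau)$-sequences that start on the central path, and let $\mathcal L=\log(\langle x^0,s^0\rangle/\epsilon)\ge\log2$.*

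*(i) If $\tau<\kappa^2(1-\theta)$, then $O(\sqrt r\,\mathcal L)$ steps suffice for every SO problem.*

*(ii) If $\tau>\kappa^2(1-\theta)$, then $O(r\mathcal L)$ steps suffice for every SO problem. For all large $r$, every such sequence on problem (12) needs $\Omega(r\mathcal L)$ steps from the given central point.*

**Proof:** For (i), choose $\sigma$ with $\gamma(\sigma)=-\sqrt r$. Then $\kappa^2<\sigma\le\gamma^{-1}(-1)<1$. So (7) holds with $\beta$ independent of $r$, and Theorem 6.4 applies.

For the upper bound in (ii), use Theorem 6.4 with a fixed $\sigma\in(\tau/(1-\theta),1)$. For the lower bound, observe that every step has $\omega_1/\mu\ge\tau/(1-\theta)>\kappa^2$. The pull is thus bounded independently of $r$, and Theorem 7.3 applies. □

Part (ii) is consistent with the sublinear bounds in [4–6]. Those use kernel functions that depend on $r$, or neighbourhoods that widen as $r$ grows.

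## 8. Fixed targets

We now use the direction (1) and keep $\mu$ fixed during the inner iterations. The idea is to run almost into the asymptote on purpose, since the next step then pushes the smallest eigenvalue a long way back.

Put $z_i=2u_i-1$ and

$$z_0=\frac1{2\sqrt r},\qquad \bar\alpha=\frac1{2r^{7/12}},$$

$$\Phi=\sum_i(1-u_i)^+,\qquad U=\sum_i(u_i-1)^+,\qquad W=\Phi+U .$$

> **Input:** $\epsilon>0$; $0<\theta<1$; a strictly feasible pair with $\bar\omega\le2\omega_1$; $\mu:=\mu^0:=\omega_1$.
>
> **while** $2r\mu>\epsilon$ **do**
> &emsp; $\mu:=(1-\theta)\mu$;
> &emsp; **while** $W>r$ **do**
> &emsp;&emsp; solve (2) for the direction (1);
> &emsp;&emsp; take the longest step $\alpha\le\bar\alpha$ along which the pair stays strictly feasible and $z_1\ge z_0$;
> &emsp; **end**
> **end**

**Figure 2.** Large-update algorithm with fixed targets.

In this section $C$ depends only on $\theta$. When analysing a step we normalize $\mu=1$, and we write

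$$h_i=-u_i\gamma_i=\frac{u_i(1-u_i)}{2u_i-1}=\frac{1-z_i^2}{4z_i},\qquad \tilde u_i=u_i+\alpha h_i,\qquad H=\sum_ih_i^+ .$$

The first lemma holds for every step of the algorithm.

**Lemma 8.1:** *We have $\|p\|^2\le\sqrt rH+U/4$, and*

$$\Phi^+\le\Phi-\tfrac78\alpha H+\tfrac1{16}\alpha^2U,\qquad W^+\le(1-\tfrac38\alpha)W .$$

**Proof:** We have $\|p\|^2=\sum_ih_i^2/u_i$. If $u_i<1$, then $h_i\le\sqrt r/2$ and $u_i>1/2$. If $u_i\ge1$, then $h_i^2/u_i\le(u_i-1)/4$. This gives the first claim. Since $\alpha\le z_0$, it follows that

$$\ell\le\alpha H/8+\alpha^2U/16 .$$

The bound $\alpha\le z_0$ also shows that $\tilde u_i$ lies between $u_i$ and $1$. Applying (3) to $f(t)=(1-t)^+$, we get $\Phi^+\le\Phi-\alpha H+\ell$. This proves the second claim.

Finally, $W=\sum_iu_i-r+2\Phi$, $H\ge\Phi$ and $\sum_ih_i^-\ge U/2$. Hence

$$W^+\le W-\alpha H-\tfrac12\alpha U+2\ell\le W-\tfrac34\alpha H-\tfrac38\alpha U\le(1-\tfrac38\alpha)W,$$

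which proves the lemma. □

Initially $W\le r$. After each update of $\mu$ we have $W\le3r/(1-\theta)$. By Lemma 8.1, every inner loop therefore satisfies

$$U\le Cr,\qquad \sum\alpha\le C.\tag{17}$$

We call a step *blocked* if $\alpha<\bar\alpha$. Along a step, $\det x\det s$ stays bounded away from zero, so a blocked step ends with $z_1=z_0$. The next lemma shows that two consecutive blocked steps force a large gain.

**Lemma 8.2:** *Every step size is positive. If a blocked step starts with $z_1=z_0$, then $\alpha H\ge r^{-1/6}/C$.*

**Proof:** We claim that, for $0<\alpha\le\bar\alpha$ and all $i$,

$$2\tilde u_i-1-z_0=z_i-z_0+\alpha\frac{1-z_i^2}{2z_i}\ge\frac1{10}\min\Big\{\frac\alpha{z_0},\sqrt\alpha\Big\}.\tag{18}$$

There are three cases.

- If $z_i>3/4$, the left side is at least $1/4$.
- If $z_i\le\min\{3/4,2z_0\}$, it is at least $7\alpha/(64z_0)$.
- If $2z_0<z_i\le3/4$, it is at least $z_i/2+7\alpha/(32z_i)\ge\sqrt{7\alpha}/4$.

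This proves (18). Since $\ell$ is quadratic in $\alpha$, Lemma 4.1 shows that all sufficiently small steps are allowed.

For a blocked step, Lemma 4.1 and (18) give

$$\alpha^2\|p\|^2=4\ell\ge\tfrac15\min\{\alpha/z_0,\sqrt\alpha\}.$$

If the step starts with $z_1=z_0$, then $H\ge h_1\ge3\sqrt r/8$. Lemma 8.1 and (17) then yield $\|p\|^2\le C\sqrt rH$.

If the minimum above is $\alpha/z_0$, we obtain $\alpha H\ge1/C$. Otherwise $\alpha^{3/2}\sqrt rH\ge1/C$, and hence

$$\alpha H\ge r^{-1/3}H^{1/3}/C\ge r^{-1/6}/C .$$

This proves the lemma. □

**Theorem 8.3:** *Let $0<\epsilon\le r\mu^0$. The algorithm in Figure 2 returns a pair with $\langle x,s\rangle\le\epsilon$ after*

$$O\Big(r^{7/12}\log\frac{2r\mu^0}{\epsilon}\Big)$$

*inner iterations in total. The constant depends only on $\theta$.*

**Proof:** There are at most $k=\lceil\theta^{-1}\log(2r\mu^0/\epsilon)\rceil$ outer iterations. Each ends with $\langle x,s\rangle\le\mu(r+W)\le2r\mu$.

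By (17), at most $Ckr^{7/12}$ steps have size $\bar\alpha$. Hence at most $k+Ckr^{7/12}$ blocked steps open an inner loop or follow an unblocked step. Every other blocked step starts with $z_1=z_0$.

Initially $\Phi=0$, and reducing $\mu$ does not increase $\Phi$. Summing the estimate for $\Phi$ in Lemma 8.1 over any initial part of the run gives

$$\sum\alpha H\le C\sum\alpha^2U\le Ck\bar\alpha r\le Ckr^{5/12}.$$

By Lemma 8.2, there are at most $Ckr^{5/12+1/6}=Ckr^{7/12}$ remaining blocked steps. This proves the theorem. □

## 9. Conclusion

For admissible kernel functions and large updates in a fixed wide neighbourhood, the position of the asymptote separates two orders of complexity. When it can enter the neighbourhood, the factor $\sqrt r$ is attained by the unmodified direction. When it stays at a positive distance, the factor $r$ is unavoidable. The fixed logarithmic kernel function of Takács and Darvay therefore admits a large-update method with the small-update bound, whereas no usual admissible kernel function does so in such a neighbourhood.

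We have not settled the borderline case $\tau=\kappa^2(1-\theta)$. We also do not know whether the exponent $7/12$ for fixed targets can be lowered.
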